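# Minimax-Optimal Device Scheduling for Federated Learning Using the Symmetry of Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) over a fading uplink, favoring strong channels saves time, but it biases the model when channel quality is correlated with the data. If the channel statistics are unknown, an established remedy is to select each device with probability proportional to the square root of its rate and to divide its update by that probability. In this paper, we determine how much communication time is really lost by not knowing the statistics. For an arbitrary family of fading laws, we find the exact large-network trade-off between aggregation error and communication cost over all schedulers, including centralized, adaptive, and biased ones. With one channel measurement per device, the square-root rule is optimal in the three standard models that we solve. With $K$ measurements, a single-antenna device performs as if it had $K$ antennas. The resulting gain is exactly that of selection, equal-gain, or maximal-ratio combining, according to whether the unknown is the fading law, the delay profile, or only the path loss. A distributed and exactly unbiased policy attains these limits. For unknown path loss and short-lived devices, we also show that it is order-optimal among zero-respecting algorithms over a whole non-convex training run.

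## I. Introduction

Federated learning (FL) trains a shared model on data that stays on the devices. In every round, some devices run stochastic gradient descent (SGD) locally and upload their updates to an aggregator [3]. On a wireless uplink these uploads dominate the training time, so the aggregator would like to hear from devices with strong channels. However, a device's location affects both its channel and its data, and listening only to strong devices trains the wrong model.

Perazzone, Wang, Ji, and Chan [1] resolve this conflict without any knowledge of the channel statistics. Each device computes a probability $q$ from its instantaneous channel state information (CSI), transmits with that probability, and receives aggregation weight $1/q$. Optimizing their convergence bound makes $q$ proportional to the inverse square root of the upload cost.

The weight $1/q$ makes the update unbiased for *every realization* of the channel, which forces occasional uploads in deep fades. Convergence only needs unbiasedness on average over the fading. A Rayleigh device that knew its mean gain $\sigma^2$ could transmit only when its gain exceeds $\sigma^2\ln(1/p)$ and use the weight $1/p$. This raises the question that we study: *how much of this saving can be kept when the statistics are unknown?*

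In this paper, we give an exact answer. Let $\tau(g)$ be the upload time at channel gain $g$, and let each device have $K$ channel measurements. In a large network, the least time needed to average updates of norm at most $G$ with mean squared error (MSE) $\varepsilon^2$ is asymptotically

$$\frac{G^2}{\varepsilon^2}\Big(\mathbb E\sqrt{\tau(S)}\Big)^2, \tag{1}$$

where $S$ is the output gain of one of the three classical $K$-branch diversity combiners [20]. The rule of [1] gives (1) with the single-antenna gain in place of $S$. No signals are physically combined. Our main contributions are the following:

1. We give a distributed policy that uses the fading itself as the sampling randomness. It is exactly unbiased and never has a larger objective than the rule of [1].
2. We characterize the optimal large-network trade-off between error and cost for every family of fading laws.
3. We show that our policy attains this trade-off in three standard models, and we derive (1) with its exact constant.
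4. For unknown path loss and short-lived devices, we determine the total communication time of non-convex training up to constants that do not depend on $K$.

Section II reviews related work and Section III states the model. Section IV gives the convergence bound, Section V the policy, and Section VI the converse results. Section VII evaluates the gains. The longer proofs are in the Appendix.

## II. Related Works

Sampling with inverse-probability weights has been optimized for training time in [1], [2], [4], [5]. Recently, Mohri et al. [6] derived the square-root rule for finite sums with unequal query costs. They also proved a lower bound of the same form, up to a constant factor and the exclusion of expensive components. Their costs are fixed, so the hard instance can be tied to them. Small-scale fading cannot be tied to the data, which is why (1) can fall below their bound.

Abrar and Michelusi [7] trade bias for variance using channel thresholds designed from known path losses. Wang and Ji [8] learn aggregation weights from a growing participation history. Neither work determines what is possible from a given number of measurements.

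Opportunistic scheduling goes back to [9]. Viswanath, Tse, and Laroia [10] showed that selecting among many users can reproduce a coherent beamforming gain, and our achievability result has a similar flavor. Scheduling by quantile, or by rank among past samples, appears in [11]–[13]. Our policy reduces to a rank rule when nothing is known about the fading law, and Theorem 3 adapts that idea. For unknown path loss, it thresholds the same ratio as cell-averaging radar detection [14]. The principle behind both is conditioning on a complete sufficient statistic [15].

In statistics, Eckles et al. [16] use measurement noise as randomization by balancing weights over a latent variable. Our unbiasedness constraint is of this kind, but their selection rule is given and has no cost. Harding et al. [17] find sharp constants for budgeted sampling with non-adaptive plans, where each sample reveals its group. Our converse adapts the van Trees argument [18], in the spirit of efficiency bounds for adaptive experiments [19]. To our knowledge, the limits in Section VI, and the appearance of the three combiners as minimax values, are new.

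## III. Problem Formulation

As in [1], $N$ devices minimize $f(\mathbf x)=\frac1N\sum_n f_n(\mathbf x)$ and upload by time division. An upload at gain $g$ takes time

$$\tau(g)=\frac{\ell}{B\log_2(1+gP/N_0)},$$

where $\ell$ is the update size, $B$ the bandwidth, $P$ the transmit power, and $N_0$ the noise power.

In each round, a device has an unknown *state* $\vartheta$ that determines its fading law. States may change arbitrarily between rounds and may be correlated with the data. The device observes $H=(h_1,\dots,h_K)\in\mathbb C^K$, where $h_1$ is the channel on which it would upload. The other entries may come from other subcarriers, or from slots spent waiting for its turn. Given the states and the past, each $H$ follows the law of its state, independently across devices and of the SGD noise. The model of [1] has $K=1$.

A *rule* is a pair of functions $q(H)\in[0,1]$ and $a(H)\in\mathbb R$. The device transmits with probability $q(H)$. Its weight $A$ is $a(H)$ if it transmits and $0$ otherwise. The rule is *unbiased* if $\mathbb E[qa\mid\vartheta]=1$. In [1], $a=1/q$.

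> **Algorithm 1: FedAvg with general weights.** In round $t=0,\dots,T-1$:
> 1. Each device $n$ determines its weight $A_n^t$.
> 2. If it transmits, it sets $\mathbf y^n_0=\mathbf x_t$ and computes $\mathbf y^n_{i+1}=\mathbf y^n_i-\gamma\,\mathbf g_n(\mathbf y^n_i)$ for $i=0,\dots,I-1$, where $\mathbf g_n$ is a stochastic gradient.
> 3. The aggregator sets $\mathbf x_{t+1}=\mathbf x_t+\frac1N\sum_nA_n^t(\mathbf y^n_I-\mathbf x_t)$.

We pay particular attention to three cases. In each, every admissible fading law is invariant under a known compact group $\mathcal U$. Define

$$S=\max_{U\in\mathcal U}|(UH)_1|^2,$$

the best gain on the orbit of $H$.

**Case 1 (unknown fading law).** The $h_k$ are i.i.d. with an unknown law. The group permutes them, and $S=\max_k|h_k|^2$. This is *selection combining*.

**Case 2 (unknown delay profile).** $H$ is the unitary discrete Fourier transform of independent taps $\tilde h_k\sim\mathcal{CN}(0,\sigma_k^2)$ with unknown variances, so $h_1=K^{-1/2}\sum_k\tilde h_k$. The group rotates the tap phases, and $S=\frac1K(\sum_k|\tilde h_k|)^2$. This is *equal-gain combining*.

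**Case 3 (unknown path loss).** $H\sim\mathcal{CN}(0,\sigma^2R)$, where $\sigma^2$ is unknown and $R$ is a known positive definite matrix with unit diagonal. The group consists of the unitary rotations of $R^{-1/2}H$. Since $h_1$ is the inner product of this vector with a unit vector, $S=H^*R^{-1}H$. Thus $S$ is a sum of $K$ independent exponential gains of mean $\sigma^2$. This is *maximal-ratio combining*.

## IV. Convergence Analysis

We first check that the analysis of [1] needs only two moments of the weights. We keep its assumptions, with fresh randomness in every gradient evaluation.

**Assumption 1.** Every $\nabla f_n$ is $L$-Lipschitz.

**Assumption 2.** $\mathbb E[\mathbf g_n(\mathbf y)]=\nabla f_n(\mathbf y)$ for all $\mathbf y,n$.

**Assumption 3.** $\mathbb E\|\mathbf g_n(\mathbf y)\|^2\le G^2$ for all $\mathbf y,n$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $f(\mathbf x_0)-\inf f\le\Delta$ and $\gamma\le1/(LI)$. Suppose that in each round, given some history that determines $\mathbf x_t$, the weights and local runs are mutually independent and every weight has mean one. Then*

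$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{2\Delta}{\gamma IT}+\gamma^2L^2(I-1)^2G^2+\frac{\gamma LIG^2}{TN^2}\sum_{t,n}\mathbb E(A_n^t)^2. \tag{2}$$

*Proof.* The argument is standard and is given in Appendix A. ∎

Scheduling enters (2) only through $\mathbb EA^2=\mathbb E[qa^2]$. For $a=1/q$, this is the term $1/q$ that [1] optimizes.

## V. Communication-Efficient Scheduling Policy

Let $c(H)\ge0$ be the cost of an upload. We assume throughout that $\mathbb E\sqrt c<\infty$. We minimize the per-device objective

$$\mathbb E\big[q\,(a^2+c)\big] \tag{3}$$

over unbiased rules. For $c=\lambda N\tau(|h_1|^2)$ and $a=1/q$, the average of (3) over devices is the objective of [1] with trade-off parameter $\lambda$. Under the restriction $a=1/q$, the minimizer is the *square-root rule* $q=\min\{1,c^{-1/2}\}$.

### A. The Policy

Let $U$ be uniform (Haar) on $\mathcal U$, and write $\overline\varphi(H)=\mathbb E_U\varphi(UH)$ for an orbit average. Whatever the state is, $H$ is uniform on its orbit. Hence $\overline{qa}=1$ suffices for unbiasedness, and this condition involves no unknown statistics.

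> **Algorithm 2: Orbit thresholding.** Given $H$:
> 1. Compute $\omega=\min\{s\ge1: s\Pr_U[c(UH)\le s^2]\ge1\}$.
> 2. Transmit if $c(H)<\omega^2$ and stay silent if $c(H)>\omega^2$. On a tie, transmit with the probability that makes $\overline q=1/\omega$.
> 3. Use the weight $a=\omega$.

The value $\omega$ is constant on orbits. Its definition gives $\Pr_U[c(UH)<\omega^2]\le1/\omega\le\Pr_U[c(UH)\le\omega^2]$, so Step 2 is possible.

**Theorem 2.** *Algorithm 2 is unbiased under every $\mathcal U$-invariant law, and $\mathbb EA^2=\mathbb E\omega$. On almost every orbit, it minimizes $\overline{q(a^2+c)}$ subject to $\overline{qa}=1$. In particular, it is never worse than the square-root rule.*

*Proof.* The first two claims follow from $\overline q=1/\omega$. Any rule satisfies

$$q(a^2+c)=2\omega\,qa-q(\omega^2-c)+q(a-\omega)^2. \tag{4}$$

If $\overline{qa}=1$, the orbit average of (4) is at least $2\omega-\overline{(\omega^2-c)_+}$. Algorithm 2 attains this value. ∎

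The policy is explicit in Case 3. Let $K\ge2$ and $c=\kappa\tau(|h_1|^2)$ with $\kappa>0$. On an orbit, $|h_1|^2\ge xS$ has probability $(1-x)^{K-1}$. The device therefore finds the unique $x\in(0,1)$ with

$$(1-x)^{2(K-1)}\,\kappa\,\tau(xS)=1,$$

transmits if $|h_1|^2\ge xS$, and uses the weight $(1-x)^{-(K-1)}$. As uploads become rare, $x\to1$, so they occur at a gain close to $S$.

### B. Power Constraints

The virtual queues of [1], [21] carry over. Let $Z_n(0)=0$ and $Z_n(t+1)=[Z_n(t)+q_n^tP_n(t)-\bar P_n]_+$, where $\bar P_n\le P_{\max}$ is the average power budget. Run Algorithm 2 with

$$c(H)=\min_{0<P\le P_{\max}}\Big\{\lambda N\tau(|h_1|^2)+\frac NVZ_n(t)P\Big\},$$

where $\tau$ depends on $P$, and transmit at the minimizing power. Let $y_0(t)$ be the average of $q(a^2+\lambda N\tau)$ over devices.

**Corollary 1.** *Fix the states. Let $y^*$ be the expected objective of any stationary rules and power allocations that satisfy $\overline{qa}=1$ and the power budgets. Then $\frac1T\sum_t\mathbb Ey_0(t)\le y^*+NP_{\max}^2/(2V)$. If $y^*<\infty$, each expected average power exceeds its budget by at most $O(T^{-1/2})$.*

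*Proof.* Put $C=NP_{\max}^2/2$. In one round, $\frac12\sum_nZ_n^2$ grows by at most $C+\sum_nZ_n(q_nP_n-\bar P_n)$. By Theorem 2, our choice minimizes the conditional mean of this bound plus $Vy_0$. The comparison rules make that mean at most $C+Vy^*$. Summing over $t$ gives the first claim and $\mathbb EZ_n(T)^2=O(T)$. Finally, $\sum_t(q_n^tP_n(t)-\bar P_n)\le Z_n(T)$. ∎

### C. One Measurement per Round

In the setting of [1], the fading law is fixed, so past rounds can supply the extra measurements. Suppose a device's costs are i.i.d. with an unknown distribution function $F$ on $[0,c_{\max}]$. Define

$$J(s,F)=s+\int_0^{1/s}F^{-1}(x)\,dx,\qquad s\ge1.$$

By (4), with $F$ in place of the orbit law, $\min_sJ(s,F)$ is the optimum of (3) when $F$ is *known*. Equality in that argument requires a constant weight. The square-root rule is therefore strictly worse unless $\max\{1,c\}$ is constant.

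Divide time into epochs $j=0,1,\dots$ of length $2^j$. Let $s_0=1$, and let $s_j$ minimize $J$ for the empirical law of epoch $j-1$. In the $k$th round of epoch $j$, let $r_k$ be the rank of the current cost among the first $k$ costs of the epoch, with ties broken by i.i.d. uniform labels. Draw $\xi_k$ uniformly from $[0,1]$, and transmit with weight $s_j$ if $(r_k-\xi_k)/k\le1/s_j$.

**Theorem 3.** *These weights satisfy the hypothesis of Theorem 1. Their expected objective, averaged over $T$ rounds, is at most $\min_sJ(s,F)+9c_{\max}/\sqrt T$.*

*Proof.* See Appendix B. ∎

Thus, unknown statistics cost nothing in the long run if they never change. We next consider statistics that last for only $K$ measurements.

## VI. Optimality Among All Schedulers

An aggregator might improve on local unbiased rules by pooling CSI, reacting to earlier uploads, or accepting some bias. We show that none of these helps asymptotically.

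### A. One Aggregation

Let the states $\vartheta_n$ be i.i.d. with law $\Pi$. Device $n$ holds an update $\theta_n$ with $\|\theta_n\|\le G$. The updates may depend on the states in any way, but they are independent of the measurements given the states. *Worst case* means a supremum over all such updates.

A *scheduler* knows $\Pi$ and the fading family, and it sees $H_1,\dots,H_N$ for free. It polls devices one at a time, adaptively and with arbitrary randomization. Polling device $n$ reveals $\theta_n$ at cost $c(H_n)$. After polling a set $\mathcal P$, it outputs any estimate $\hat\theta$ of $\theta_{\rm av}=\frac1N\sum_n\theta_n$. Define

$$\mathcal J_N(c)=\inf_{\text{schedulers}}\ \sup_{\text{updates}}\ \mathbb E\Big[\frac N{G^2}\|\hat\theta-\theta_{\rm av}\|^2+\frac1N\sum_{n\in\mathcal P}c(H_n)\Big].$$

Let $\Phi(c)$ be the infimum of (3) over rules that are unbiased for $\Pi$-almost every state.

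**Theorem 4.** *For every fading family, every $\Pi$, and every cost, $\mathcal J_N(c)\le\Phi(c)-1$ for all $N$, and $\mathcal J_N(c)\to\Phi(c)-1$ as $N\to\infty$.*

*Proof.* See Appendix C, which includes a finite-$N$ lower bound. ∎

To evaluate $\Phi$, we need the state to be uncertain.

**Assumption 4.** In Case 1, the coefficients take finitely many nonzero values, as with quantized CSI, and $\Pi$ has a density on the probability simplex. In Cases 2 and 3, the variances have finite negative moments of all orders and a joint density that is positive on some open set.

Log-normal shadowing is an example. Let $\mathcal T_N(\varepsilon)$ be the least worst-case expected upload time among schedulers with worst-case MSE at most $\varepsilon^2$.

**Theorem 5.** *In Cases 1–3, under Assumption 4:*

*(a) Algorithm 2 attains $\Phi(c)$ for every cost $c$.*

*(b) As $\varepsilon\to0$ and $N\varepsilon^2\to\infty$, with the other parameters fixed,*

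$$\mathcal T_N(\varepsilon)=(1+o(1))\,\frac{G^2}{\varepsilon^2}\Big(\mathbb E\sqrt{\tau(S)}\Big)^2.$$

*Algorithm 2 attains this with $c=\kappa\tau(|h_1|^2)$ for a suitable scalar $\kappa$.*

*Proof.* See Appendix D. ∎

For $K=1$, the gain is constant on orbits and Algorithm 2 is the square-root rule. That rule is then asymptotically optimal among all schedulers, even if the fading is known to be Rayleigh.

The lower bound in (b) uses only that uploads occur at gain at most $S$. Since $|h_k|^2\le S$ for all $k$, letting a device upload on the best of its $K$ coefficients would not change the limit. In Case 3, the limit also does not depend on $R$, so correlated measurements are worth as much as independent ones.

### B. A Whole Training Run

Suppose that each round brings $N$ new devices, whose losses and states are drawn i.i.d. from a population. The objective is $f=\mathbb Ef_n$, Assumptions 1–3 hold for every device, and $f(\mathbf 0)-\inf f\le\Delta$. The aggregator sees each device's $H$. Before the device leaves, the aggregator may request one stochastic gradient from it at a point of its choice.

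An algorithm is *zero-respecting* [23] if its queries and output are supported on coordinates where some earlier gradient was nonzero. Algorithm 1 with $I=1$ and $\mathbf x_0=\mathbf 0$ is an example.

**Theorem 6.** *Consider Case 3, with $\Pi$ compactly supported in $(0,\infty)$ and not a point mass. Let $LΔ\le G^2$, let $\varepsilon^2/(L\Delta)$ be below a constant depending on $\Pi$, and let $N$ be sufficiently large. The least worst-case expected upload time in which a zero-respecting algorithm achieves $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\varepsilon^2$ is*

$$\Theta\Big(\frac{L\Delta G^2}{\varepsilon^4}\,\tau(K)\Big),$$

*with constants depending only on $\Pi$. Algorithms 1 and 2 attain this order.*

*Proof.* See Appendix E. ∎

## VII. Numerical Examples

The following values are computed from the formulas; we ran no training experiments. Let the true channel be i.i.d. Rayleigh, which fits all three cases, so that only the scheduler's knowledge differs. At low signal-to-noise ratio (SNR), $\tau(g)\propto1/g$. The large-network speed-up of Algorithm 2 over the square-root rule is then $(\mathbb E|h_1|^{-1}/\mathbb ES^{-1/2})^2$.

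| Unknown | Combiner | $\mathbb E[S\mid\sigma]/\sigma^2$ | Speed-up for $K=2$ |
|---|---|---|---|
| Fading law | Selection | $\sum_{k\le K}1/k$ | $(2-\sqrt2)^{-2}\approx2.91$ |
| Delay profile | Equal-gain | $1+(K-1)\pi/4$ | $(\sqrt2-\ln(1+\sqrt2))^{-2}\approx3.52$ |
| Path loss | Maximal-ratio | $K$ | $4$ |

For unknown path loss, the speed-up is $\pi\,\Gamma(K)^2/\Gamma(K-\frac12)^2$. It is about $10.2$ for $K=4$ and $22.8$ for $K=8$, and it grows like $\pi K$. At high SNR the benefit is much smaller, because combining adds only about $\log_2K$ bits/s/Hz.

## VIII. Conclusions and Future Works

We determined the communication cost of unknown channel statistics in FL scheduling. The square-root rule is optimal with a single measurement. Each further measurement acts as one more diversity branch, and what is known about the fading decides the combiner.

The exact constants are asymptotic and concern one aggregation, while Theorem 6 is order-wise and restricted to zero-respecting algorithms. The converses assume that data is learned only through full uploads, so they do not cover compression, over-the-air aggregation, or self-selection based on local data. Cases 2 and 3 assume exact measurements, which is demanding when $R$ is nearly singular. Theorem 4 also applies to Rician fading and to noisy CSI, and evaluating $\Phi$ for these models is a natural next step.

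## Appendix

### A. Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given the history. Put $\eta=\gamma I$, $\mathbf d_n=\frac1I\sum_i\mathbf g_n(\mathbf y_i^n)$, and $\mathbf m=\frac1N\sum_n\mathbb E_t\mathbf d_n$. Independence and $\mathbb E_t\|\mathbf d_n\|^2\le G^2$ give

$$\mathbb E_t\Big\|\frac1N\sum_nA_n^t\mathbf d_n\Big\|^2\le\|\mathbf m\|^2+\frac{G^2}{N^2}\sum_n\mathbb E_t(A_n^t)^2.$$

We use smoothness, $L\eta\le1$, and $-2\langle\nabla f,\mathbf m\rangle=\|\nabla f-\mathbf m\|^2-\|\nabla f\|^2-\|\mathbf m\|^2$ to obtain

$$\mathbb E_tf(\mathbf x_{t+1})\le f(\mathbf x_t)-\frac\eta2\|\nabla f(\mathbf x_t)\|^2+\frac\eta2\|\nabla f(\mathbf x_t)-\mathbf m\|^2+\frac{L\eta^2G^2}{2N^2}\sum_n\mathbb E_t(A_n^t)^2.$$

Moreover, $\|\nabla f(\mathbf x_t)-\mathbf m\|\le L\max_{n,\,i<I}\mathbb E_t\|\mathbf y_i^n-\mathbf x_t\|\le L\gamma(I-1)G$. Summing over $t$ gives (2). ∎

### B. Proof of Theorem 3

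Sequential ranks are in bijection with orderings of the sample, so the $r_k$ are independent and uniform [22]. The variables $(r_k-\xi_k)/k$ are therefore i.i.d. uniform on $[0,1]$. Given the completed epochs, the earlier weights, and the earlier SGD noise, the current weight has mean $1$ and second moment $s_j$.

Let $F_k$ be the empirical law of the first $k$ costs of the epoch. It is independent of $r_k$, and the current cost equals $F_k^{-1}((r_k-\xi_k)/k)$. The expected objective of the round is thus $\mathbb EJ(s_j,F_k)$. For all $s$,

$$|J(s,F_k)-J(s,F)|\le\int_0^{c_{\max}}|F_k-F|,$$

and the right side has mean at most $c_{\max}/(2\sqrt k)$. Apply this once to $F_k$ and twice to the previous epoch. The excess over $\min_sJ(s,F)$ is at most $c_{\max}\big(1/(2\sqrt k)+2^{-(j-1)/2}\big)$.

The total excess of epoch $j$ is then at most $(1+\sqrt2)2^{j/2}c_{\max}$. This also holds for $j=0$, where the excess is at most $c_{\max}$. Summing over $2^j\le T$ gives at most $9c_{\max}\sqrt T$. ∎

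### C. Proof of Theorem 4

Let $\mathcal V$ be the space of functions $v(H)=\mathbb E[u(\vartheta)\mid H]$ with $u$ bounded and measurable.

**Lemma 1.** *If $v=\mathbb E[u\mid H]$, $|u-1|\le b$ with $b>0$, and $0<\eta<1$, then*

$$\mathcal J_N(c)\ge(1-\eta^2)\Big(\mathbb E\big[2v-(v^2-c)_+\big]-1\Big)-\frac{10\,b^2}{\eta^2N}.$$

*Proof.* Normalize $G=1$ and put $\delta_0=\eta/b$. Draw $\delta$ from the density $p_0(\delta)=\delta_0^{-1}\cos^2(\pi\delta/(2\delta_0))$ on $[-\delta_0,\delta_0]$, whose Fisher information is $\pi^2/\delta_0^2$. Given $\delta$ and the states, let $\theta_n=s_n\mathbf e$, where $\mathbf e$ is a fixed unit vector and the signs $s_n$ are independent with means $\delta(u(\vartheta_n)-1)$.

Given $\delta$ and all measurements, the signs are independent with means $\delta\beta_n$. Here $\beta_n=v(H_n)-1$ and $|\delta\beta_n|\le\eta$.

Fix a scheduler with finite MSE, and let $O$ contain its randomness and all its observations. Given $O$, the density of $\delta$ is proportional to $p_0(\delta)\prod_{n\in\mathcal P}(1+\delta\beta_ns_n)$. Its logarithmic derivative is

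$$\psi=\frac{p_0'(\delta)}{p_0(\delta)}+\sum_{n\in\mathcal P}\frac{\beta_ns_n}{1+\delta\beta_ns_n}.$$

Given $\delta$, the summands in polling order are martingale differences with conditional variances $\beta_n^2/(1-\delta^2\beta_n^2)$. With $\alpha=1-\eta^2$, it follows that

$$\mathbb E\psi^2\le\frac{10b^2}{\eta^2}+\frac1\alpha\,\mathbb E\sum_{n\in\mathcal P}\beta_n^2. \tag{5}$$

The quantities $Y=N\langle\hat\theta,\mathbf e\rangle-\sum_{n\in\mathcal P}s_n$ and $W=\sum_{n\notin\mathcal P}\beta_n$ are determined by $O$, and

$$N\langle\hat\theta-\theta_{\rm av},\mathbf e\rangle=(Y-\delta W)-\sum_{n\notin\mathcal P}(s_n-\delta\beta_n).$$

Given $O$ and $\delta$, the terms of the last sum are independent and centered, with variances at least $\alpha$. Hence

$$N^2\,\mathbb E\|\hat\theta-\theta_{\rm av}\|^2\ge\mathbb E(Y-\delta W)^2+\alpha\,\mathbb E(N-|\mathcal P|). \tag{6}$$

The posterior density vanishes at $\pm\delta_0$, so integration by parts gives $\mathbb E[(Y-\delta W)\psi\mid O]=W$. Expanding $\mathbb E(Y-\delta W-\alpha\psi)^2\ge0$ yields

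$$\mathbb E(Y-\delta W)^2\ge2\alpha\,\mathbb EW-\alpha^2\,\mathbb E\psi^2.$$

Together with (5), (6), and $c\ge\alpha c$, this bounds the scheduler's objective below by

$$\frac\alpha N\,\mathbb E\Big[\sum_{n\notin\mathcal P}(2\beta_n+1)+\sum_{n\in\mathcal P}\big(c(H_n)-\beta_n^2\big)\Big]-\frac{10b^2}{\eta^2N}.$$

An unpolled device contributes $2v-1$, and a polled device contributes $2v-1-(v^2-c)$. Both are at least $2v-1-(v^2-c)_+$. ∎

We now prove the theorem. For an unbiased rule, the estimate $\frac1N\sum_nA_n\theta_n$ has MSE at most $G^2(\mathbb EA^2-1)/N$. This gives $\mathcal J_N\le\Phi-1$. The square-root rule shows that $\Phi\le1+2\mathbb E\sqrt c<\infty$.

Let $\Psi(v)=\mathbb E(v^2-c)_+$ and $D=\sup_{v\in\mathcal V}\{2\mathbb Ev-\Psi(v)\}$. Lemma 1 gives $\liminf_N\mathcal J_N\ge D-1$, so $D$ is finite. It remains to show $\Phi\le D$.

The function $\Psi$ is finite, convex, and continuous on the space $L^2$ of functions of $H$. Fenchel–Rockafellar duality [25, Thm. 1.12], applied to $\Psi(v)-2\mathbb Ev$ and the indicator of the subspace $\mathcal V$, gives $w\in L^2$ with $w-1\perp\mathcal V$ and

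$$\sup_{v\in L^2}\mathbb E\big[2wv-(v^2-c)_+\big]=D. \tag{7}$$

Orthogonality means that $\mathbb E[(w-1)u(\vartheta)]=0$ for all bounded $u$, that is, $\mathbb E[w\mid\vartheta]=1$. Set $a=\operatorname{sign}(w)\max\{|w|,\sqrt c\}$ and $q=w/a$, with $q=0$ where $w=0$. This rule is unbiased.

Insert $v_m=\operatorname{sign}(w)\max\{|w|,\min(\sqrt c,m)\}$ in (7). Where $|w|\ge\sqrt c$, the integrand equals $w^2+c$. Elsewhere, it increases to $2|w|\sqrt c$ as $m\to\infty$. In both cases the limit is $q(a^2+c)$, so monotone convergence gives $\Phi\le D$. ∎

### D. Proof of Theorem 5

The orbits are labeled by a statistic $z$. It is the vector of counts of the values in Case 1, $(|\tilde h_k|^2)_k$ in Case 2, and $S$ in Case 3. The likelihood depends on $H$ only through $z$, so every $v\in\mathcal V$ is a function of $z$.

**Lemma 2.** *Let $\rho=1$ or $\rho=\min\{m,\sqrt{\tau(S)}\}$ with $m>0$. Every continuous, compactly supported function of $z$ is a uniform limit of functions $v/\rho$ with $v\in\mathcal V$.*

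*Proof.* In Case 1, $z$ takes finitely many values and $v(z)=\int u\,\vartheta^zd\Pi/\int\vartheta^zd\Pi$, where $\vartheta^z$ is a monomial of degree $K$. A nonzero homogeneous polynomial cannot vanish on a subset of the simplex with positive measure. The monomials are thus linearly independent in $L^1(\Pi)$, and $\mathcal V$ contains every function of $z$.

In Cases 2 and 3, let $y\in\mathbb R^k$ be the vector of reciprocal variances, where $k=K$ or $k=1$. The density of $H$ is $C(y)e^{-\langle y,z\rangle}$ with $C$ a monomial. The measure $d\nu=C\,d\Pi$ is finite, and

$$v(z)=\frac1{\Lambda(z)}\int u(y)e^{-\langle y,z\rangle}d\nu,\qquad\Lambda(z)=\int e^{-\langle y,z\rangle}d\nu.$$

Choose a cube $y^0+(0,3r)^k$ on which $\nu$ has positive density. Restricting the integral $\Lambda$ to $y^0+(0,r)^k$ shows that

$$e^{-\langle y,z\rangle}/\Lambda(z)\le C'e^{-r\|z\|_1}\qquad\text{for all }y\in\mathcal Y:=y^0+(2r,3r)^k.$$

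Also, $1/\rho$ is continuous and grows at most logarithmically in $\|z\|_1$. For $u$ supported on $\mathcal Y$, the function $v/\rho$ therefore belongs to $C_0([0,\infty)^k)$.

Suppose a finite signed measure $\mu$ annihilates all these functions. By Fubini's theorem and continuity, the Laplace transform of $\mu/(\Lambda\rho)$ converges absolutely and vanishes on the open set $\mathcal Y$. Uniqueness of Laplace transforms gives $\mu=0$. By the Hahn–Banach and Riesz theorems, the functions are dense in $C_0$. ∎

**Part (a).** Consider an unbiased rule with finite objective. Then $w=qa$ belongs to $L^2$, and $\overline w-1$ is a function of $z$ orthogonal to $\mathcal V$. By Lemma 2 with $\rho=1$, $\mathcal V$ is dense among the square-integrable functions of $z$. Hence $\overline{qa}=1$ almost surely, and Theorem 2 applies.

**Part (b), upper bound.** Put $\Xi=\mathbb E\sqrt{\tau(S)}$ and $\zeta=N\varepsilon^2/G^2$. Assumption 4 and $\tau(g)=O(1+1/g)$ give $\mathbb E\sqrt{\tau(|h_1|^2)}<\infty$.

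Run Algorithm 2 with $c=\kappa\tau(|h_1|^2)$. Its MSE is at most $G^2\,\mathbb E\omega/N$. Since $\overline{qc}\le\omega^2\overline q=\omega$, its expected upload time is at most $N\,\mathbb E\omega/\kappa$.

We have $\omega^2\ge\kappa\tau(S)$. Gains arbitrarily close to $S$ have positive probability on the orbit, so $\omega/\sqrt\kappa\to\sqrt{\tau(S)}$ as $\kappa\to\infty$. Comparison with the square-root rule in Theorem 2 gives $\omega\le1+2\overline{\sqrt c}$. By dominated convergence, $\mathbb E\omega\sim\sqrt\kappa\,\Xi$.

Fix $\eta\in(0,1)$ and take $\sqrt\kappa=(1-\eta)\zeta/\Xi$. As $\zeta\to\infty$, the MSE is eventually at most $\varepsilon^2$, and the time is at most $(1+o(1))G^2\Xi^2/((1-\eta)\varepsilon^2)$. Let $\eta\to0$.

**Part (b), lower bound.** Let $\rho=\min\{m,\sqrt{\tau(S)}\}$, and let $\chi(z)\in[0,1]$ be continuous with compact support. For $\delta\in(0,1)$, Lemma 2 gives $v_0=\mathbb E[u_0\mid H]\in\mathcal V$ with $|v_0/\rho-(1-\delta)\chi|\le\delta$. Then

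$$v_0^2\le\tau(S)\le\tau(|h_1|^2).$$

By the choice of $m$, $\chi$, and $\delta$, we can make $\Xi_0=\mathbb Ev_0$ positive and arbitrarily close to $\Xi$.

Apply Lemma 1 with $\sqrt\kappa=\zeta/\Xi_0$, $c=\kappa\tau(|h_1|^2)$, and $u=\sqrt\kappa\,u_0$. Here $(v^2-c)_+=0$ and $b=O(\zeta)$, so

$$\zeta+\frac\kappa N\,\mathcal T_N(\varepsilon)\ge(1-\eta^2)(2\zeta-1)-O(\zeta^2/N).$$

Since $\zeta^2/N=\zeta\varepsilon^2/G^2=o(\zeta)$, we obtain $\mathcal T_N(\varepsilon)\ge(1-2\eta^2-o(1))\,G^2\Xi_0^2/\varepsilon^2$. Let $\eta\to0$ and $\Xi_0\to\Xi$. ∎

### E. Proof of Theorem 6

All constants below depend only on $\Pi$. Because $\tau(g)$ decreases and $g\tau(g)$ increases,

$$\min\{1,K/S\}\le\tau(S)/\tau(K)\le\max\{1,K/S\}. \tag{8}$$

**Upper bound.** Take $I=1$, $\gamma=1/L$, and $T=\lceil4L\Delta/\varepsilon^2\rceil$, and output a uniformly random iterate. Given the past, the vectors $A_n\mathbf g_n(\mathbf x_t)$ are i.i.d. with mean $\nabla f(\mathbf x_t)$ and second moment at most $G^2\mathbb E\omega$. The argument of Appendix A gives

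$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\varepsilon^2/2+G^2\,\mathbb E\omega/N.$$

The upper bound in Appendix D needs only $\zeta\to\infty$ and integrability. For large $N$, it makes the last term at most $\varepsilon^2/2$ with time $O(G^2\Xi^2/\varepsilon^2)$ per round. Finally, $\mathbb E[\sqrt{K/S}\mid\sigma]=\sqrt K\,\Gamma(K-\frac12)/(\sigma\Gamma(K))\le2/\sigma$, so (8) gives $\Xi^2=O(\tau(K))$.

**Lower bound.** Let $y=1/\sigma^2\in[y_{\min},y_{\max}]$. Choose $y_1<y_2$ with $m_1=\Pr[y\le y_1]>0$ and $m=\Pr[y\ge y_2]>0$. Call a device *weak* if $y\ge y_2$. By Bayes' rule,

$$\Pr[\text{weak}\mid H]\le m_1^{-1}(y_{\max}/y_{\min})^Ke^{-(y_2-y_1)S}.$$

For a large constant $C_1$ and $S\ge C_1K$, this is at most $m_1^{-1}e^{-(y_2-y_1)S/2}=O(1/S)$. For $S<C_1K$, we use the bound $1$. By (8),

$$\Pr[\text{weak}\mid H]\le C_2\min\{1,K/S\}\le C_2\,\tau(|h_1|^2)/\tau(K). \tag{9}$$

We use the chain function $F:\mathbb R^M\to\mathbb R$ of [23]. By [24, Lemma 2], it has these properties:

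- $F(\mathbf 0)-\inf F\le12M$, $\nabla F$ is $152$-Lipschitz, and $\|\nabla F\|_\infty\le23$.
- If $\mathbf x$ is supported on the first $j$ coordinates, then $\nabla F(\mathbf x)$ is supported on the first $j+1$.
- If $x_M=0$, then $\|\nabla F(\mathbf x)\|>1$.

Set

$$r=\frac{304\,\varepsilon}{mL},\qquad M=\Big\lfloor\frac{m^2L\Delta}{7296\,\varepsilon^2}\Big\rfloor,\qquad p=2\Big(\frac{46\,\varepsilon}{mG}\Big)^2.$$

The hypotheses give $M\ge1$ and hence $p\le1$. Weak devices have the loss $(2\varepsilon r/m)F(\mathbf x/r)$, and all other devices have loss zero. These losses are $L$-smooth. The objective $f=2\varepsilon rF(\cdot/r)$ has initial gap at most $24\varepsilon rM\le\Delta$.

As in [24], a weak device multiplies the gradient entry that follows the last nonzero coordinate of the query by $X/p$, where $X$ is a fresh Bernoulli$(p)$ variable. The result is unbiased, and its second moment is at most $(46\varepsilon/m)^2(M+1/p)\le G^2$.

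Call an upload a *success* if the device is weak and $X=1$. By induction, after $j$ successes, all received gradients are supported on the first $j$ coordinates. With fewer than $M$ successes, $\|\nabla f(\hat{\mathbf x})\|>2\varepsilon$. The accuracy requirement therefore forces at least $3M/4$ successes in expectation.

Devices are independent and upload at most once. Given all earlier observations, an upload thus succeeds with probability $p\Pr[\text{weak}\mid H]$. By (9), the expected total upload time is at least

$$\frac{3M\,\tau(K)}{4pC_2}=\Omega\Big(\frac{L\Delta G^2}{\varepsilon^4}\,\tau(K)\Big).\qquad∎$$
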